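# Cuts from Proofs with Few Planes: Solving Linear Inequalities over Integers with a Near-Minimal Number of Distinct Splits

Claude

*Autonomous unpublished manuscript*

**Abstract** The Cuts-from-Proofs algorithm of Dillig, Dillig and Aiken decides a system of linear inequalities over integers by branching on splits, that is, open slabs between consecutive integer planes. Its completeness theorem shows that finitely many planes are added once the variables have been bounded. We give a randomized branching rule that is always sound and complete and adds no bounds on the variables. For $n$ variables and $\varphi$-bit entries, it uses at most $4^n\operatorname{poly}(n,\varphi)$ distinct splits in expectation. On every unsatisfiable system, this expectation is within a factor $\operatorname{poly}(n,\varphi)$ of the fewest distinct splits in any branching refutation. The worst-case bound follows from a geometric theorem: every rational polyhedron or bounded convex set in $\mathbb R^n$ without integer points is covered by $O(n^{11}4^n)$ splits. Some polytopes need $2^{n-1}/n$. These bounds count distinct splits, not nodes of the search tree.

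## 1 Introduction

Let $A$ be an $m\times n$ integer matrix and $b$ an integer vector, with entries of at most $\varphi$ bits. We wish to find an integer point in $P=\{x: Ax\le b\}$ or to show that there is none. Simplex-based solvers repeatedly compute a rational solution and exclude it by a disjunction $a\cdot x\le k\ \vee\ a\cdot x\ge k+1$. In an SMT solver each new disjunction introduces new atoms, whereas an old one can be reused throughout the search.

The Cuts-from-Proofs algorithm [1] obtains its disjunctions from *proofs of unsatisfiability*: equations without integer solutions that follow from the constraints tight at the current vertex. Its termination proof encloses $P$ in a box, limits the coefficients, and counts the planes that can be added. This count is exponential in $\varphi$ even for two variables, and it is not compared with the number of planes the instance requires.

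We address both points by giving the algorithm a memory. Among the proofs available at a vertex, it favors those that would also have excluded earlier vertices. For example, consider
$$1\le 4x-28y\le 3 .$$
At the point $(0,-\frac1{28})$, both $28y=-1$ and $4x-28y=1$ are proofs of unsatisfiability. The first excludes the slab $-1<y<0$ and leaves the solution $(\frac14,0)$. The second excludes $0<x-7y<1$, which contains the whole feasible region. Every vertex encountered lies in this second slab, so its weight grows as fast as any weight can.

Our contributions are as follows.

- We give a sound and complete algorithm that branches only around proofs of unsatisfiability and adds no bounding box. On each unsatisfiable system, its expected number of distinct splits is within a factor $\operatorname{poly}(n,\varphi)$ of the optimum. On satisfiable systems, the same holds against all branching rules that use its search order (Theorem 1).
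- We show that the optimum is $O(n^{11}4^n)$, independently of $m$, $A$ and $b$ (Theorem 2). The bound of Dash et al. [2] for this quantity is $n^{O(n)}$. Up to a polynomial factor, ours is the square of the lower bound (Lemma 10).
- For fixed $n$, the algorithm runs in polynomial time with probability at least $1-2^{-\varphi}$ (Section 5).

## 2 Technical Background

### 2.1 Splits and Proofs of Unsatisfiability

A set is *integer-free* if it contains no point of $\mathbb Z^n$. We write $\hat x=(x,1)$.

**Definition 1 (Split)** For $u\in\mathbb Z^{n+1}$, the split $\sigma(u)$ is the set $\{x: 0<u\cdot\hat x<1\}$. *Branching* on it replaces a subproblem by two, which add $u\cdot\hat x\le0$ and $u\cdot\hat x\ge1$ respectively.

Suppose that $v$ is the unique solution of its defining equations and lies in $\sigma(a,a_0)$. Write $a\cdot v=p/q$ in lowest terms, so that $q>1$. Then $qa\cdot x=p$ follows from the defining equations and has no integer solution, so it is a proof of unsatisfiability. Branching around it as in [1] is branching on $\sigma(a,a_0)$, except that [1] first divides $a$ by its gcd, which can only enlarge the split. Conversely, every proof at $v$ gives a split containing $v$. We therefore work with splits throughout.

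**Definition 2 (Cover Number)** The cover number $\operatorname{sc}(K)$ is the least number of splits whose union contains $K$.

It is finite for bounded integer-free $K$, since coordinate splits suffice.

### 2.2 Flatness and Nets

We use two classical theorems.

*Flatness* [5]. There is a constant $c_0$ with the following property. A convex body of dimension at most $n$ contains a point of a full-rank lattice if its width is at least $c_0n^2$ along every nonzero dual lattice vector.

*Nets* [6]. Suppose that a set system has VC-dimension $d$ and all its sets have probability at least $\delta\le\frac12$. Then $O(\frac d\delta\log\frac1\delta)$ elements suffice to meet all its sets. Intersections of two halfspaces of $\mathbb R^{n+1}$ have VC-dimension $O(n)$.

### 2.3 Log Canonical Thresholds

This material is needed only in Section 4.2. Let $Y$ be a smooth complex variety. A *valuation* $\nu$ will mean the order of vanishing along a prime divisor on a smooth variety that is proper and birational over $Y$. Its *center* is the image of that divisor in $Y$. Its *log discrepancy* $\operatorname{ld}(\nu)$ is one plus the coefficient of that divisor in the relative canonical divisor. The order of vanishing at a point has log discrepancy $\dim Y$.

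For a nonzero effective $\mathbb Q$-divisor $D$, the *log canonical threshold* is
$$\operatorname{lct}(D)=\min_\nu \operatorname{ld}(\nu)/\nu(D),$$
and $\operatorname{lct}(0)=\infty$. Restricting to centers that contain $y$ defines $\operatorname{lct}_y(D)$. We use the following facts; see [7, Chapter 9] and [8], and [9, Proposition 1.5] for (F3).

- **(F1)** We have $\operatorname{lct}_y(D)\ge1/\operatorname{mult}_yD$. Pullback by a smooth surjective morphism preserves $\operatorname{lct}$.
- **(F2)** In an algebraic family of divisors $D_s$ on $Y$, $\operatorname{lct}(D_s)$ takes finitely many values, and $\operatorname{lct}_y(D_s)$ is lower semicontinuous in $s$.
- **(F3)** If two valuations attain $\operatorname{lct}(D)$, then each irreducible component of the intersection of their centers is the center of a valuation attaining it.
- **(F4)** If $\operatorname{lct}(D)>1$, $0\le t<1$, and $H$ is a general member of a base-point-free linear system, then $\operatorname{lct}(D+tH)>1$.
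- **(F5)** Let $Y$ be projective, $L$ an integral divisor, and $L-D$ nef and big. If $\{y:\operatorname{lct}_y(D)\le1\}$ has an isolated point, then $K_Y+L$ has a nonzero section. This is the usual consequence of Nadel's vanishing theorem.

## 3 The Weighted Cuts-from-Proofs Algorithm

Write $x\prec y$ if $(\|x\|_1,x_1,\dots,x_n)$ lexicographically precedes the corresponding tuple for $y$. Every nonempty polyhedron has a least point $v$, computable by $n+1$ linear programs. This point is a vertex of the intersection of the polyhedron with an orthant. It is therefore determined by its tight constraints together with the equations $x_i=0$ that it satisfies. These are its defining equations.

**Definition 3 (Obstruction)** If $P$ is integer-free, its obstruction is $K=P$. Otherwise it is $K=\{x\in P:x\prec z^*\}$, where $z^*$ is the least integer point of $P$.

In both cases $K$ is convex and integer-free. In the second case it is also bounded.

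### 3.1 Algorithm

Let $\alpha=2^{q(n,\varphi)}$, where $q\ge\varphi$ is the polynomial of Lemma 4 below. Put
$$U=\{u\in\mathbb Z^{n+1}:\|u\|_\infty\le\alpha\},\qquad U_x=\{u\in U:x\in\sigma(u)\},$$
$$F=|U|,\qquad \beta=2(n+1)\lceil\log_2(4F+1)\rceil .$$
Initially every $u\in U$ has weight $1/(2F)$, the *pool* is empty, and $P$ is the only open subproblem.

1. If all open subproblems are empty, return unsatisfiable. Otherwise let $v$ be the least point of their union.
2. If $v$ is integral, return $v$.
3. There are two cases.
   - **Case 1 (Reuse).** If the pool contains some $u\in U_v$, select it.
   - **Case 2 (Draw).** Otherwise select $u\in U_v$ at random, with probability proportional to its weight, and add it to the pool. Then multiply the weight of every member of $U_v$ by $1+1/\beta$.
4. Branch on $\sigma(u)$ in the subproblem containing $v$, and return to step 1.

Step 3 sees only $n$, $\varphi$ and the sequence of vertices.

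### 3.2 Discussion of the Algorithm

The first lemma identifies the benchmark.

**Lemma 1** *Every branching tree for $P$ whose leaves are all empty uses at least $\operatorname{sc}(P)$ distinct splits. Every terminating run of steps 1–4, with any rule in step 3, uses at least $\operatorname{sc}(K)$ distinct splits.*

*Proof* A point of $P$ outside all the splits used remains in some subproblem. For unsatisfiable systems, all final subproblems are empty. For satisfiable systems, the run returns $z^*$, and at that time no point preceding $z^*$ remains. ∎

Next we show that limiting the coefficients costs little. Following Dadush and Tiwari [11], we use the decomposition of Frank and Tardos [10].

**Lemma 2** *Let $R\ge1$ be an integer and $N=2(nR+1)$. For every $u$, the set $\sigma(u)\cap[-R,R]^n$ is covered by at most $2n+3$ splits whose entries have absolute value at most $(n+3)N^{n+1}$.*

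*Proof* Set $r_1=u$. Given $r_i\ne0$, Dirichlet's theorem gives an integer $1\le q_i\le N^{n+1}$ and an integer vector $u_i$ with
$$\big\|q_ir_i/\|r_i\|_\infty-u_i\big\|_\infty\le1/N.$$
Put $\lambda_i=\|r_i\|_\infty/q_i$ and $r_{i+1}=r_i-\lambda_iu_i$. Then $\|u_i\|_\infty\le N^{n+1}$ and $\|r_{i+1}\|_\infty\le\lambda_i/N$. Zero coordinates and coordinates of largest absolute value are matched exactly. Hence the support shrinks, and $r_{k+1}=0$ for some $k\le n+1$.

Let $j$ be the first index with $\lambda_j<2$, or $j=k+1$ if there is none. The integer vector
$$u'=u-\sum_{i<j}\lfloor\lambda_i\rfloor u_i=r_j+\sum_{i<j}(\lambda_i-\lfloor\lambda_i\rfloor)u_i$$
has entries of absolute value at most $(n+3)N^{n+1}$.

Take $x\in\sigma(u)\cap[-R,R]^n$. If $u_i\cdot\hat x=0$ for all $i<j$, then $x\in\sigma(u')$. Otherwise take the first $i<j$ with $u_i\cdot\hat x\neq0$. We have $u\cdot\hat x=\lambda_iu_i\cdot\hat x+r_{i+1}\cdot\hat x$ and $\|\hat x\|_1\le N/2$. Thus $|u_i\cdot\hat x|<1/\lambda_i+1/2\le1$, and $x$ lies in $\sigma(u_i)$ or $\sigma(-u_i)$. ∎

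**Lemma 3** *Let $P$ be a nonempty integer-free rational polyhedron with recession cone $C$. Let the rows of the $d\times n$ matrix $\pi$ be a basis of $\mathbb Z^n\cap C^\perp$. Then $\pi P$ is an integer-free polytope, and $\operatorname{sc}(\pi P)=\operatorname{sc}(P)$.*

*Proof* We have $\pi\mathbb Z^n=\mathbb Z^d$ and $\ker\pi=\operatorname{span}C$, so $\pi P$ is a polytope. Suppose $\pi z=\pi x$ with $z$ integral and $x\in P$. Let $r$ be an integer vector in the relative interior of $C$. Then $z+tr-x\in C$ for large integers $t$, so $z+tr\in P$, a contradiction.

Covers of $\pi P$ pull back to covers of $P$. Conversely, take a finite cover of $P$. Choose $r\in C$ with $a\cdot r\neq0$ for every normal $a\notin C^\perp$ in the cover. For $x\in P$ and large $t$, the point $x+tr$ can lie only in splits with normal in $C^\perp$, and such a split also contains $x$. These splits therefore cover $P$, and they are pullbacks under $\pi$. ∎

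**Lemma 4** *For a suitable fixed polynomial $q$, the obstruction $K$ is covered by at most $(2n+3)\operatorname{sc}(K)$ splits $\sigma(u)$ with $u\in U$.*

*Proof* We use the standard size bounds of [4, Chapters 5, 10 and 17]. If $P$ has an integer point, it has one with $\operatorname{poly}(n,\varphi)$ bits. Then $K$ lies in a box of radius $2^{\operatorname{poly}(n,\varphi)}$, and we apply Lemma 2 to a minimum cover.

If $P$ is nonempty and integer-free, write it as the sum of a polytope and a cone, both generated by vectors with $\operatorname{poly}(n,\varphi)$ bits. The matrix $\pi$ can then be chosen with $\operatorname{poly}(n,\varphi)$ bits, and $\pi P$ lies in a box of radius $2^{\operatorname{poly}(n,\varphi)}$. Apply Lemma 2 to a minimum cover of $\pi P$, pull back, and use Lemma 3. ∎

### 3.3 Soundness and Completeness

**Theorem 1** *On every system, and for every outcome of its random choices, the algorithm terminates with a correct answer. The number of distinct splits it uses is at most*
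$$\operatorname{poly}(n,\varphi)\cdot\operatorname{sc}(K)\ \le\ 4^n\operatorname{poly}(n,\varphi),$$
*both in expectation and with probability at least $1-2^{-\varphi}$.*

*Proof* Branching removes no integer point, so the answers are correct and every vertex reaching step 3 lies in $K$. By Lemma 4, $U_v$ is nonempty. Each member of $U$ is used at most once along a path of the search tree, so the algorithm terminates. It makes at most $F$ draws.

Let $v_t$ be the vertex at the $t$-th draw, and let $w_t$ be the weights after $t-1$ draws. Call the draw *overloaded* if $w_t(U_{v_t})>1$.

Suppose no draw is overloaded. Then each weight is at most $1$ just before it increases. Since $(1+1/\beta)^\beta\ge2$, each weight increases at most $1+\beta\log_2(2F)$ times. Every draw increases the weight of some member of the cover in Lemma 4. The number of draws is therefore at most
$$(2n+3)\,\big(1+\beta\log_2(2F)\big)\operatorname{sc}(K). \tag{1}$$

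We now bound the probability of an overloaded draw. Fix $x\in\mathbb R^n$. Let $M_t=0$ if one of the first $t-1$ draws belongs to $U_x$, and otherwise let
$$M_t=\exp\big(\beta\,(w_t(U_x)-w_1(U_x))\big).$$
Condition on the history before a draw that is not overloaded, and put $s=w_t(U_x\cap U_{v_t})$. The draw belongs to $U_x$ with probability at least $s$, and the exponent increases by exactly $s$. Since $(1-s)e^s\le1$, the process $M_t$ is a supermartingale when stopped at termination or just before the first overloaded draw. Its initial value is $1$.

Suppose draw $t$ is the first overloaded one and $U_{v_t}=U_x$. Then the pool misses $U_x$, and $w_t(U_x)>1$, while $w_1(U_x)\le\frac12$. Hence $M_t>e^{\beta/2}$. By Markov's inequality, this has probability at most $e^{-\beta/2}$.

An arrangement of $2F$ hyperplanes has at most $(4F+1)^n$ cells of all dimensions, so there are at most that many sets $U_x$. An overloaded draw thus occurs with probability at most
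$$(4F+1)^ne^{-\beta/2}\le1/F\le2^{-\varphi}.$$
This event contributes at most $1$ to the expected number of draws, and there are no draws if $\operatorname{sc}(K)=0$. As $\log F=\operatorname{poly}(n,\varphi)$, (1) gives the first bound. The second follows from Theorem 2 below. ∎

## 4 Bounding the Cover Number

**Theorem 2** *If $K\subset\mathbb R^n$ is integer-free and is either a bounded convex set or a rational polyhedron, then $\operatorname{sc}(K)=O(n^{11}4^n)$.*

By duality, the main task is to find, for each distribution on $K$, one split of large probability. We do this by comparing two properties of finite sets of points.

**Definition 4 (Intrinsic Covering Radius)** For a finite nonempty $T\subset\mathbb Q^n$, let $\Lambda_T$ be the lattice generated by $T-T$, and let $\dim T$ be its rank. Fix $x_0\in T$. Then $r(T)$ is the least $r\ge0$ such that every translate of $r(\operatorname{conv}T-x_0)$ in $\operatorname{span}\Lambda_T$ meets $\Lambda_T$. We set $\dim\emptyset=-1$.

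Section 4.1 shows that, inside an integer-free convex set, deleting a few splits either lowers the dimension or leaves a set whose radius $r$ is almost $1$ or larger. Section 4.2 gives a quantity that forces a small radius and changes little under such deletions.

### 4.1 Removing the Flat Directions

Put $\varepsilon=1/(4n+1)$.

**Lemma 5** *There is a number $m_n=O(n^6)$ with the following property. Let $T\subset\mathbb Q^n$ be finite and nonempty, with integer-free convex hull. Then there are at most $m_n$ splits such that the set $T'$ of points of $T$ outside them satisfies $\dim T'<\dim T$ or $r(T')>1-\varepsilon$.*

*Proof* Let $Q=\operatorname{conv}T$ and $B=Q-Q$. The seminorm $h(a)=\max_{x\in B}a\cdot x$ is the width of $Q$ along $a$. Put $\omega=c_0n^2(n+1)/\varepsilon$.

Start with $W_0=0$. While some integer vector $a\notin W_{j-1}$ has $h$-distance at most $\omega$ from $W_{j-1}$, put $W_j=W_{j-1}+\mathbb Ra$. Let $W=W_k$ be the final space. Choose $a_j$ to generate $W_j\cap\mathbb Z^n$ modulo $W_{j-1}\cap\mathbb Z^n$. Its distance from $W_{j-1}$ is also at most $\omega$.

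Rounding the coefficients of $a_j,\dots,a_1$ in turn shows that every point of $W_j$ is within $j\omega/2$ of $W_j\cap\mathbb Z^n$. After subtracting an integer vector of $W_{j-1}$ from $a_j$, we may therefore assume
$$h(a_j)\le\omega+(j-1)\omega/2\le n\omega.$$
Take all splits with normals $a_1,\dots,a_k$ that meet $Q$. There are at most $m_n=n(n\omega+2)$ of them, and every $a_j$ is integer-valued on $T'$.

Suppose that $\dim T'=\dim T$ and $r(T')\le1-\varepsilon$. Let $g$ be the centroid of $Q$. Since $g-Q\subseteq n(Q-g)$, we have $g+B/(n+1)\subseteq Q$. The set $(1-\varepsilon)\operatorname{conv}T'+\varepsilon g$ lies in the affine hull of $T'$, so it contains a point $y\in T'+\Lambda_{T'}$. Then
$$y+\tfrac{\varepsilon}{n+1}B\subseteq Q,\qquad a_j\cdot y\in\mathbb Z\quad(1\le j\le k).$$
The $a_j$ extend to a basis of $\mathbb Z^n$, so $y+W^\perp$ contains an integer point. If $W^\perp=0$, this is already a contradiction.

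Otherwise, each nonzero dual vector of the lattice $\mathbb Z^n\cap W^\perp$ is the restriction of an integer vector $a\notin W$. By linear programming duality and the stopping rule,
$$\max_{x\in B\cap W^\perp}a\cdot x=\min_{w\in W}h(a+w)>\omega.$$
The rational polytope $\frac{\varepsilon}{n+1}(B\cap W^\perp)$ is thus full-dimensional in $W^\perp$, and all its lattice widths exceed $c_0n^2$. By flatness, its translate by $y$ contains an integer point. This point lies in $Q$, a contradiction. ∎

### 4.2 The Vanishing Index

Fix a finite set $S\subset\mathbb Q^n$ and rational numbers $0<p_x<1$ for $x\in S$. For $T\subseteq S$, put $p(T)=\sum_{x\in T}p_x$. Let $X$ be the random subset of $T$ that contains each $x$ independently with probability $p_x$.

Choose $x_0\in T$ and a lattice $\Lambda\supseteq\Lambda_T$. Let $G=\operatorname{Hom}(\Lambda,\mathbb C^*)$ be the corresponding torus, with identity $e$. Let $V_X$ be the space of Laurent polynomials on $G$ with exponents in $X-x_0$.

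**Definition 5 (Vanishing Index)** A *basis divisor* of $T$ is a $\mathbb Q$-divisor
$$D=\sum_{X\subseteq T}\Pr(X)\sum_{f\in\mathcal B_X}\operatorname{div}f$$
on $G$, where each $\mathcal B_X$ is a basis of $V_X$. The *vanishing index* is
$$\rho(T)=\frac1{p(T)}\max_D\frac1{\operatorname{lct}(D)},\qquad\rho(\emptyset)=0.$$

This is an averaged form of the basis-type thresholds of Fujita and Odaka [12]. The maximum exists by (F2). It does not depend on $x_0$, because monomials are units. It does not depend on $\Lambda$ by (F1), because an inclusion of lattices induces a smooth surjection of tori.

A basis is *adapted* to a filtration if every member of the filtration is spanned by basis vectors. Any two filtrations of a finite-dimensional space have a common adapted basis. For a valuation $\nu$, the value $\nu(D)$ is largest when the bases are adapted to the filtration by $\nu$. That largest value is
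$$\Phi_T(\nu)=\mathbb E\sum_{j\ge1}\dim\{f\in V_X:\nu(f)\ge j\}.$$
Consequently, when $\dim G\ge1$,
$$p(T)\rho(T)=\max_\nu\ \Phi_T(\nu)/\operatorname{ld}(\nu). \tag{2}$$

**Lemma 6** *If $p(S)=2\cdot4^n$, then $\rho(S)\ge1+\frac1{2n}$.*

*Proof* Take $\Lambda$ of rank $n$, and let $\nu$ be the order of vanishing at $e$. Vanishing to order $j$ imposes at most $\binom{n+j-1}{n}$ linear conditions. Summing over $1\le j\le n+1$ gives
$$\Phi_S(\nu)\ge(n+1)p(S)-\binom{2n+1}{n+1}\ge\left(n+\tfrac12\right)p(S).$$
Since $\operatorname{ld}(\nu)=n$, the claim follows from (2). ∎

**Lemma 7** *If $T'\subseteq T$, then $\rho(T)\le\rho(T')+p(T\setminus T')$.*

*Proof* Take $\Lambda$ of rank $n$. A nonzero $f\in V_X$ has multiplicity at most $|X|-1$ at every point of $G$. Otherwise, applying invariant derivations would show that the values of its terms at that point are orthogonal to all polynomials of degree less than $|X|$ on $X$. These polynomials interpolate every function on $X$, so $f$ would be zero. By (F1), $\nu(f)\le(|X|-1)\operatorname{ld}(\nu)$.

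The subspace $V_{X\cap T'}$ has codimension $|X\setminus T'|$ in $V_X$. Hence, using independence in the last step,
$$\Phi_T(\nu)-\Phi_{T'}(\nu)\le\operatorname{ld}(\nu)\,\mathbb E\big[|X\setminus T'|\,(|X|-1)\big]\le\operatorname{ld}(\nu)\,p(T\setminus T')\,p(T).$$
Now apply (2) and $p(T')\le p(T)$. ∎

The next lemma is a counterpart, for this index, of Luo's rounding theorem [3, Theorem 5.1]. The first part of its proof adapts Zhuang's argument on minimal destabilizing centers [13].

**Lemma 8** *Let $\dim T\ge1$. Then $r(T)\rho(T)\le1$, or some $T''\subset T$ has $\dim T''<\dim T$ and $\rho(T'')\ge\rho(T)$.*

*Proof* Assume $\rho(T)>0$. Take $\Lambda=\Lambda_T\cong\mathbb Z^d$ and put $c=1/(p(T)\rho(T))$. Every valuation satisfies $c\,\Phi_T(\nu)\le\operatorname{ld}(\nu)$. Call $\nu$ *optimal* if equality holds. Translations of $G$ preserve every $V_X$, so they preserve optimality. Choose an optimal $\nu$ whose center $Z$ has least dimension, and translate it so that $e\in Z$.

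Let $g\in Z$. Form $D$ from bases adapted to both $\nu$ and its translate by $g$. Then $\operatorname{lct}(D)=c$, and both valuations attain it. Their centers $Z$ and $gZ$ meet at $g$. By (F3), a component of $Z\cap gZ$ is the center of some $\nu'$ with
$$\operatorname{ld}(\nu')=c\,\nu'(D)\le c\,\Phi_T(\nu').$$
So $\nu'$ is optimal, and minimality gives $gZ=Z$. It follows that $Z$ is a closed connected subgroup, that is, a subtorus.

*Case 1: $\dim Z>0$.* Choose a nontrivial one-parameter subgroup $\gamma:\mathbb C^*\to Z$. It corresponds to a nonzero homomorphism $\ell:\Lambda\to\mathbb Z$. The sets $T_k=\{x\in T:\ell(x-x_0)=k\}$ partition $T$ and have smaller dimension.

Form $D$ from bases adapted both to $\nu$ and to the filtration by lowest $\ell$-degree. For a basis element $f$ of lowest degree $k$, put $f_s(y)=s^{-k}f(\gamma(s)y)$. This is a polynomial in $s$. For each $k$, the resulting forms $f_0$ are a basis of $V_{X\cap T_k}$.

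Let $D_s$ be the divisor formed from the $f_s$. For $s\ne0$ we have $\operatorname{lct}_e(D_s)=\operatorname{lct}_{\gamma(s)}(D)\le c$, because $\gamma(s)\in Z$. By (F2), $\operatorname{lct}_e(D_0)\le c$. Hence some $\nu'$ satisfies
$$p(T)\rho(T)\le\frac{\nu'(D_0)}{\operatorname{ld}(\nu')}\le\sum_k\frac{\Phi_{T_k}(\nu')}{\operatorname{ld}(\nu')}\le\sum_kp(T_k)\rho(T_k).$$
Therefore $\rho(T_k)\ge\rho(T)$ for some $k$.

*Case 2: $Z=\{e\}$.* Let $D$ be adapted to $\nu$. Let $H$ be the divisor of a general linear combination of $y_1-1,\dots,y_d-1$, where the $y_i$ are coordinates on $G$. For a small rational $s>0$, put
$$\Delta_0=(1-s)cD+s\operatorname{ld}(\nu)H.$$
By (F4), $\operatorname{lct}_y(\Delta_0)>1$ for $y\ne e$. Since $\nu(H)\ge1$, we have $\nu(\Delta_0)\ge\operatorname{ld}(\nu)$, so $\operatorname{lct}_e(\Delta_0)\le1$.

Let $Q=\operatorname{conv}T-x_0$. Fix an integer $\kappa$ such that a rational translate of $\kappa Q$ contains the standard simplex, and put
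$$\theta=(1-s)/\rho(T)+s\kappa\operatorname{ld}(\nu).$$
Clearing denominators gives $\Delta_0=\frac1M\operatorname{div}f$ for a Laurent polynomial $f$. Because $\mathbb E|X|=p(T)$, its exponents lie in $M(\theta Q+t_0)$ for some $t_0\in\mathbb Q^d$. We claim that $\theta'Q+t$ meets $\mathbb Z^d$ for all rational $\theta'>\theta$ and all $t\in\mathbb Q^d$.

We use the standard dictionary of toric geometry [14]. Let $Y$ be a smooth projective toric compactification of $G$ whose fan refines the normal fan of $Q$. Let $n_i$ be its primitive ray generators and $Y_i$ its boundary divisors, so that $K_Y=-\sum Y_i$. For a rational positive homothet $Q'$ of $Q$, put
$$E(Q')=-\sum_i\Big(\min_{x\in Q'}n_i\cdot x\Big)Y_i.$$
This divisor is nef and big. Rational translations of $Q'$ preserve its $\mathbb Q$-linear equivalence class.

Write $E=E(\theta'Q+t)=\sum b_iY_i$ and define
$$\Delta=\tfrac1M\operatorname{div}_Yf+E(\theta Q+t_0)+\lceil E\rceil-E.$$
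The order of $f$ along $Y_i$ is the minimum of $n_i$ on its exponents, so $\Delta$ is effective. It restricts to $\Delta_0$ on $G$. Moreover, $\lceil E\rceil-\Delta\sim_{\mathbb Q}(\theta'-\theta)E(Q)$ is nef and big.

By (F5), the invariant divisor $K_Y+\lceil E\rceil$ has a nonzero section, and hence a monomial section. Its exponent $z\in\mathbb Z^d$ satisfies
$$n_i\cdot z\ge1-\lceil b_i\rceil>-b_i\quad\text{for all } i.$$
Thus $z\in\theta'Q+t$, as claimed. Compactness of $Q$ extends the claim to real $t$. Letting $\theta'\to\theta$ and $s\to0$ gives $r(T)\le1/\rho(T)$. ∎

### 4.3 From One Heavy Split to a Cover

**Lemma 9** *Let $S\subset\mathbb Q^n$ be finite, with integer-free convex hull. For every rational probability distribution $\mu$ on $S$, some split has probability $\Omega(n^{-8}4^{-n})$.*

*Proof* Discard points of probability zero. Let $\delta$ be the largest probability of a split, and let $N=2\cdot4^n$. We may assume $N\delta<1$. Every point of $S$ lies in a split, so $p_x=N\mu(x)<1$. Put $\eta=m_nN\delta$. We prove by induction on dimension that every $T\subseteq S$ satisfies
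$$\rho(T)\le1+\tfrac1{4n}+(\dim T+1)\eta. \tag{3}$$

The empty set is immediate. Otherwise take $T'$ from Lemma 5. By Lemma 7, $\rho(T)\le\rho(T')+\eta$. If $\dim T'<\dim T$, the induction hypothesis gives (3).

If not, then $r(T')>1-\varepsilon$, and in particular $\dim T'\ge1$. By Lemma 8, either $\rho(T')<1/(1-\varepsilon)=1+\frac1{4n}$, or $\rho(T')$ is at most the index of a subset of smaller dimension. Both alternatives give (3).

Comparing (3) for $T=S$ with Lemma 6 gives $(n+1)\eta\ge\frac1{4n}$. Hence $\delta\ge1/(4n(n+1)m_nN)$. ∎

*Proof of Theorem 2* By Lemma 3, we may assume that $K$ is nonempty and lies in an open box $(-R,R)^n$. Let $\mathcal U$ be the finite set of integer vectors satisfying the bound of Lemma 2. The boundary planes of their splits partition $\mathbb R^n$ into finitely many relatively open rational cells.

Choose a point of $K$ in each cell that meets $K$. The convex hull of these points is compact and integer-free. We can therefore move them slightly, within their cells and the box, to rational points whose hull is still integer-free. Call the resulting set $S$. Any splits from $\mathcal U$ that cover $S$ also cover $K$.

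By Lemmas 9 and 2, every rational distribution on $S$ gives probability at least $\delta'=\Omega(n^{-9}4^{-n})$ to some split from $\mathcal U$. Linear programming duality then gives a distribution on $\mathcal U$ under which each set
$$\{u\in\mathcal U:0<u\cdot\hat x<1\},\qquad x\in S,$$
has probability at least $\delta'$. Each of these sets is cut out by two halfspaces. By the net theorem, $O(\frac n{\delta'}\log\frac1{\delta'})=O(n^{11}4^n)$ vectors meet all of them, and the corresponding splits cover $K$. ∎

Exponential growth is necessary, as Dash et al. showed [2]. We include a short variant that also controls the size of the entries.

**Lemma 10** *For $n\ge2$, there is an integer-free polytope $P$ with $\varphi=\operatorname{poly}(n)$ and $\operatorname{sc}(P)\ge2^{n-1}/n$.*

*Proof* Put $M=(2n+3)2^{n^2}$. For $z\in\{0,1\}^{n-1}$, choose $t_z\in\{1,\dots,M\}$ independently and uniformly. Let $P$ be the convex hull of the points $(z,t_z+\frac12)$. It is integer-free and has a description with entries of polynomial length.

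A split containing one of these points has a nonzero coefficient on $x_n$. For each set of $n+1$ indices, fix a nontrivial affine dependence $\lambda$ among them. If a split contains the corresponding points, summing with coefficients $\lambda_z$ gives $|\sum\lambda_zt_z|<\sum|\lambda_z|$.

Condition on every $t_z$ except one with largest $|\lambda_z|$. This shows that the inequality has probability at most $(2n+3)/M$. There are fewer than $2^{n^2}$ index sets, so for some choice of the $t_z$ every split contains at most $n$ of the points. ∎

## 5 Implementation

The set $U$ need not be stored. Suppose $t$ draws have been made, at vertices $v_1,\dots,v_t$, and let $v_{t+1}$ be the current vertex. The planes $u\cdot\hat v_s=0$ and $u\cdot\hat v_s=1$ partition $\mathbb R^{n+1}$ into at most $(4t+5)^{n+1}$ cells. On each cell, both the weight and membership in $U_{v_{t+1}}$ are constant among the points of $U$.

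For fixed $n$, Barvinok's algorithm [15] counts the points of $U$ in each cell in polynomial time. We select a cell according to its total weight and then sample a point in it by repeated bisection and counting. The only random operation needed is the choice of a uniform integer from a given range.

A run with $t$ draws has a search tree of depth at most $t$. The nonempty subproblems at any one depth are disjoint, and each is the intersection of $P$ with a union of cells of the $2t$ added planes. The tree thus has at most $1+2t(4t+1)^n$ nodes. Every subproblem has at most $m+t$ constraints, with entries of polynomial length. Theorem 1 now gives the following.

**Corollary 1** *For fixed $n$, the algorithm runs in time polynomial in the input size with probability at least $1-2^{-\varphi}$.*

For growing $n$, we do not claim a single-exponential bound on time or on tree size. We have not evaluated the algorithm experimentally.

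## 6 Related Work

Branching around proofs of unsatisfiability is due to Dillig, Dillig and Aiken [1], who compute the proofs from Hermite normal forms. Termination without a priori bounds on the variables has been obtained by conflict-driven calculi [16] and by Bromberger's bounding transformation [17]. Polynomial time in fixed dimension goes back to Lenstra [18], and Bhardwaj and Narayanan [19] construct polynomial-size split proofs in that setting. Theorem 1 adds a comparison with the smallest set of splits for each instance, in all dimensions.

The closest work on the cover number is that of Dash, Dobbs, Günlük, Nowicki and Świrszcz [2], who study it in connection with multi-branch split cuts. They prove an exponential lower bound. Their upper bound applies flatness once in each dimension, which gives $n^{O(n)}$. In Lemma 9, the costs of flatness in successive dimensions are added rather than multiplied.

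Reis and Rothvoss [20] solve integer programs with a dependence of $(\log n)^{O(n)}$ on the dimension. Luo [3] recently reduced this to $2^{O(n)}$, and reports concurrent algorithms of Letwin, Reis and Rothvoss. Our results do not improve these running times. Luo's algorithm fixes several linear forms at once and prunes by polynomial relations, so its search tree is not a tree of splits. Its analysis starts from a budget of about $\binom{8n}{n}\approx20.4^n$, and a cover with some larger base than ours may well be obtainable from it. The principle behind Lemma 8, that high-order vanishing of Laurent polynomials yields either a decomposition into fibers or a small covering radius, appears in [3]. Here it is combined with random subsets and the deletion estimate of Lemma 7 to produce a single heavy split.

Zakharov [21] measures each face of a polytope against the lattice generated by its own vertices, as Definition 4 does for subsets. His bound for hollow polytopes uses essentially the count of monomials that gives the constant $4$ in Lemma 6.

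Covering through nets follows Brönnimann and Goodrich [22]. The weight update in step 3 adapts the online set cover method of Alon, Awerbuch, Azar, Buchbinder and Naor [23].

## Conclusion

Weighting proofs of unsatisfiability by the earlier vertices they exclude gives a sound and complete procedure. On every unsatisfiable system, its expected number of distinct splits is within a polynomial factor of the minimum. In the worst case, that minimum lies between $2^{n-1}/n$ and $O(n^{11}4^n)$. The exact base of the exponential remains open.
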